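# The Quadratic Assignment Problem with a Kalmanson matrix and a Toeplitz matrix that decreases in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çela, Deineko and Woeginger proved that the identity permutation solves the Quadratic Assignment Problem if one matrix is both Kalmanson and Robinson and the other is a down-benevolent Toeplitz matrix. We weaken the hypotheses on both matrices at once. The Robinson property is replaced by a condition on the first row and the last column, which is necessary and sufficient. The monotonicity of the first half of the Toeplitz diagonals is replaced by the monotonicity of their weighted means. This also strengthens the theorem of Deineko and Woeginger on Kalmanson and circulant matrices. Two hardness results limit further extensions. For arbitrary Kalmanson matrices the problem is NP-hard, and it is coNP-complete to recognize the Toeplitz matrices for which the conclusion holds.

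## 1 Introduction

Given real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the Quadratic Assignment Problem $QAP(A,B)$ asks for a permutation $\pi$ of $\{1,\dots,n\}$ with the smallest value of
$$Z_\pi(A,B)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}.$$
The problem is NP-hard, but for some pairs of matrix classes an optimal permutation is known in advance. Results of this kind are due to Burkard, Çela, Rote and Woeginger [2], Deineko and Woeginger [8], Laurent and Seminaroti [12], and Çela, Deineko and Woeginger [3, 4, 5].

Our starting point is the *down-benevolent QAP* of [5, Theorem 3.4]. We introduce the *mean-benevolent QAP*, in which both matrices range over strictly larger classes, and we prove that the identity remains optimal (Theorem 3.6). We then examine which of the remaining hypotheses are needed.

## 2 Preliminaries and definitions

All matrices are symmetric, $n\ge4$, and $h=\lfloor n/2\rfloor$. An *interval* is a set $[i,j]=\{i,i+1,\dots,j\}$. Except in Corollary 3.8, the matrix $B$ has zero diagonal. The diagonal of $A$ is then irrelevant, and we ignore it when decomposing $A$.

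**Definition 2.1 (Monotonicity properties).** A matrix $A$ is a *Robinson matrix* if $a_{ik}\ge\max\{a_{ij},a_{jk}\}$ whenever $i<j<k$. It has a *benevolent border* if
$$a_{1x}\le a_{1,n+1-m}\quad\text{and}\quad a_{xn}\le a_{mn}\qquad\text{whenever }1\le m<x<n+1-m.\tag{1}$$

Every Robinson matrix has a benevolent border. Condition (1), however, prescribes no order among the entries in the first half of the first row.

**Definition 2.2 (Diagonal properties).** A matrix $B$ is a *Toeplitz matrix* with generating function $f$ if $b_{ij}=f(|i-j|)$ for $i\ne j$. It is a *circulant* if moreover $f(d)=f(n-d)$ for all $d$. A Toeplitz matrix is *down-benevolent* if $f(1)\ge\dots\ge f(h)$ and
$$f(n-m)\le f(m)\qquad\text{for }1\le m<n/2.\tag{2}$$
It is *mean-benevolent* if it satisfies (2) and the weighted means
$$\mu_t=\frac{f(1)+2f(2)+\dots+tf(t)}{1+2+\dots+t}$$
satisfy $\mu_1\ge\dots\ge\mu_h$. The latter condition is equivalent to
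$$f(t+1)\le\mu_t\qquad\text{for }1\le t<h.\tag{3}$$

Every down-benevolent matrix is mean-benevolent, but (3) allows $f$ to oscillate. For example, (3) holds for *every* function with $1/d\le f(d)\le2/d$ on $[1,h]$, since then $\mu_t\ge2/(t+1)$. It also holds for arbitrary values $f(2),\dots,f(h)$ once $f(1)$ is large enough.

**Definition 2.3 (Four point conditions, sums and blocks).** A matrix $A$ is a *Kalmanson matrix* if
$$a_{ik}+a_{jl}\ge\max\{a_{ij}+a_{kl},\ a_{il}+a_{jk}\}\qquad\text{for }i<j<k<l.\tag{4}$$
It is a *sum matrix* if $a_{ij}=\gamma_i+\gamma_j$ for $i\ne j$. For an interval $I$ with characteristic vector $\mathbf 1_I$ we put $K^I=\mathbf 1_I\mathbf 1_I^{\mathsf T}$.

The identity is known to solve $QAP(A,B)$ in the following cases.

* $A$ is Kalmanson and $B$ is a circulant with $f(1)\ge\dots\ge f(h)$ [8].
* $A$ is Robinson and $B$ is Toeplitz with $f(1)\ge\dots\ge f(n-1)$ [12].
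* $A$ is Kalmanson and Robinson, and $B$ is down-benevolent [5].

We strengthen the first and the third result, and our proofs use neither of them. A different extension of the first result appears in [4], where the Kalmanson condition is relaxed for $B$ the adjacency matrix of a fixed power of a cycle.

If $A$ is a sum matrix and $B$ has row sums $\rho_1,\dots,\rho_n$, then
$$Z_\pi(A,B)=2\sum_i\gamma_{\pi(i)}\rho_i.\tag{5}$$
For a Toeplitz matrix we have $\rho_i=\rho_{n+1-i}$ and $\rho_{m+1}-\rho_m=f(m)-f(n-m)$.

We also need the following known representation [5, Lemmas 4.1 and 4.3]; see also [1, 6].

**Lemma 2.4.**

(a) *The Kalmanson matrices are exactly the matrices $\Gamma-\sum_I w_IK^I$, where $\Gamma$ is a sum matrix, $I$ runs over the intervals, and all $w_I\ge0$.*

(b) *The matrices that are both Kalmanson and Robinson are exactly those that have such a representation with $\Gamma$ constant.*

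In the version of (a) given in [5], the weights of two complementary intervals are only required to have a non-negative sum. This is equivalent, because $K^{[1,i]}-K^{[i+1,n]}$ is a sum matrix.

**Outline of the paper.** Section 3.1 treats circulants, Section 3.2 proves the main theorem, and Section 3.3 derives further special cases from it. Section 4.1 discusses the necessity of the conditions on $B$. Sections 4.2 and 4.3 contain the hardness results, and Section 5 concludes.

## 3 Larger classes of QAPs solved by the identity permutation

### 3.1 The circulant case

**Definition 3.1.** For $S\subseteq[1,n]$ let $E_B(S)=\sum_{i,j\in S,\ i<j}b_{ij}$. The matrix $B$ is *interval-dense* if $E_B(S)\le E_B(I)$ for every interval $I$ and every set $S$ with $|S|=|I|$.

**Lemma 3.2.** *The identity solves $QAP(A,B)$ for all $A$ that are both Kalmanson and Robinson if and only if $B$ is interval-dense. If $B$ is an interval-dense circulant, the identity solves $QAP(A,B)$ for all Kalmanson matrices $A$.*

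*Proof.* We have $Z_\pi(-K^I,B)=-2E_B(\pi^{-1}(I))$, and $\pi^{-1}(I)$ ranges over all sets of size $|I|$. Constant matrices contribute the same value for every $\pi$. By (5), so do sum matrices when $B$ is a circulant. Both claims now follow from Lemma 2.4. ∎

For monotone $f$, the next lemma is equivalent to the result of [8] and to the edge-isoperimetric inequality for powers of cycles (see [13]). Our proof uses the subadditivity of $d\mapsto|(S+d)\setminus S|$, a standard tool of additive number theory [9]. The new step is the chain of inequalities (8).

**Lemma 3.3.** *Every circulant that satisfies (3) is interval-dense.*

*Proof.* Identify the indices with $\mathbb Z_n$, and let $|S|=k$. The function $E_B$ is invariant under rotations. Since all row sums are equal, $E_B(S)-E_B(\mathbb Z_n\setminus S)$ depends only on $k$. Hence we may assume $1\le k\le h$ and compare $S$ with $[1,k]$.

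Let $c(d)=|\{x\in S:x+d\notin S\}|$. Then
$$E_B(S)=\frac12\sum_{d=1}^{n-1}f(d)\,(k-c(d)).\tag{6}$$
The function $c$ satisfies
$$c(d)=c(n-d)\le k,\qquad \sum_{d=1}^{n-1}c(d)=k(n-k),\qquad c(s+t)\le c(s)+c(t).$$
For the last property, let $x\in S$ and $x+s+t\notin S$. Then either $x$ is counted by $c(s)$, or $x+s$ is counted by $c(t)$.

The corresponding function for $[1,k]$ is $\min\{d,k,n-d\}$. Put $e(d)=c(d)-\min\{d,k,n-d\}$. Then $e(d)=e(n-d)$ and $\sum_{d=1}^{n-1}e(d)=0$, so (6) gives
$$E_B([1,k])-E_B(S)=\sum_{d=1}^{h-1}\bigl(f(d)-f(h)\bigr)e(d).\tag{7}$$
For $1\le t<h$ let $\Phi(t)=e(1)+\dots+e(t)$ and $\psi(t)=\Phi(t)/(t(t+1))$. We claim that
$$\psi(1)\ge\psi(2)\ge\dots\ge\psi(h-1)\ge0.\tag{8}$$

First let $2\le t\le k-1$. Subadditivity gives $e(t)\le e(s)+e(t-s)$ for $1\le s<t$. Summing over $s$ yields $(t-1)e(t)\le2\Phi(t-1)$. Hence $(t-1)\Phi(t)\le(t+1)\Phi(t-1)$, which says that $\psi(t)\le\psi(t-1)$.

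Next let $\max\{1,k-1\}\le t<h$. We have $2\Phi(t)=-\sum_{d=t+1}^{n-t-1}e(d)$, and $e(d)\le0$ for $k\le d\le n-k$. So $\Phi$ is non-negative and non-increasing in this range, and the same holds for $\psi$. This proves (8).

Finally, set $\psi(h)=0$ and note that
$$\sum_{s=1}^t s(s+1)\bigl(f(s)-f(s+1)\bigr)=t(t+1)\bigl(\mu_t-f(t+1)\bigr).$$
Two summations by parts turn the right-hand side of (7) into
$$\sum_{s=1}^{h-1}\bigl(f(s)-f(s+1)\bigr)\Phi(s)=\sum_{t=1}^{h-1}t(t+1)\bigl(\mu_t-f(t+1)\bigr)\bigl(\psi(t)-\psi(t+1)\bigr).$$
Every term of the last sum is non-negative by (3) and (8). ∎

Lemmas 3.2 and 3.3 give our extension of [8].

**Theorem 3.4.** *If $A$ is a Kalmanson matrix and $B$ is a circulant with $\mu_1\ge\dots\ge\mu_h$, then the identity solves $QAP(A,B)$.*

### 3.2 The mean-benevolent QAP

For $1\le m<n/2$, let $T_m$ be the 0-1 matrix whose ones are the entries with $|i-j|=n-m$. As in [5], we obtain $B$ from a circulant by subtracting multiples of these matrices. The next lemma turns [5, Lemma 3.3], which assumes the Robinson property, into a characterization.

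**Lemma 3.5.** *Let $A$ be a Kalmanson matrix. The identity maximizes $Z_\pi(A,T_m)$ for every $m<n/2$ if and only if $A$ has a benevolent border.*

*Proof.* Give the edge $\{i,j\}$ of the complete graph the weight $a_{ij}$. Then $Z_\pi(A,T_m)$ is twice the weight of a matching with $m$ edges, and every such matching arises from some $\pi$. The identity corresponds to
$$M_m=\bigl\{\{j,n-m+j\}:1\le j\le m\bigr\}.$$
Call a matching *optimal* if it has maximum weight among the matchings of its size.

Suppose that $M_m$ is optimal, and let $m<x<n+1-m$. The vertex $x$ is not covered. We may therefore replace $\{1,n+1-m\}$ by $\{1,x\}$, or $\{m,n\}$ by $\{x,n\}$. This gives (1).

Conversely, assume (1). We show by induction that $M_m$ is optimal, starting from $M_0=\emptyset$.

Let $M$ be an optimal matching with $m$ edges. Some component $Q$ of $M\triangle M_{m-1}$ is a path with one more edge from $M$ than from $M_{m-1}$. The matching $M\triangle Q$ has $m-1$ edges, so it is not heavier than $M_{m-1}$. Consequently $M_{m-1}\triangle Q$ is at least as heavy as $M$, and is optimal. Its vertex set is
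$$V=[1,m-1]\cup\{x,y\}\cup[n-m+2,n]\qquad\text{for some }m\le x<y\le n+1-m.$$

We now apply the usual uncrossing argument (compare [4, 5]). Place $V$ on a circle in its natural order. Among the heaviest perfect matchings of $V$, choose one with the most crossings. Suppose that two of its edges do not cross, and replace them by the crossing pair on the same four vertices. By (4), the weight does not decrease. Any third edge splits the four vertices as $0+4$, $1+3$ or $2+2$. In the first two cases its number of crossings is unchanged, and in the last case it crosses both new edges. So the total number of crossings increases, a contradiction. Thus all edges cross each other, and the $j$-th vertex of $V$ is matched to the $(j+m)$-th.

For $m\ge2$, this matching arises from $M_m$ by replacing $\{1,n+1-m\}$ and $\{m,n\}$ with $\{1,y\}$ and $\{x,n\}$. By (1), it is not heavier than $M_m$.

For $m=1$ we need $a_{xy}\le a_{1n}$. This follows from (1) if $x=1$ or $y=n$. Otherwise (4) and (1) give $a_{xy}+a_{1n}\le a_{1y}+a_{xn}\le2a_{1n}$. ∎

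**Theorem 3.6 (Main theorem).** *For a Kalmanson matrix $A$, the following are equivalent.*

(a) *$A$ has a benevolent border.*

(b) *The identity solves $QAP(A,B)$ for every mean-benevolent Toeplitz matrix $B$.*

(c) *The identity solves $QAP(A,B)$ for every down-benevolent Toeplitz matrix $B$.*

*Proof.* Assume (a), and let $B$ be mean-benevolent. Let $B^\circ$ be the circulant generated by $d\mapsto f(\min\{d,n-d\})$. Then
$$Z_\pi(A,B)=Z_\pi(A,B^\circ)-\sum_{1\le m<n/2}\bigl(f(m)-f(n-m)\bigr)Z_\pi(A,T_m).$$
The identity minimizes the first term by Theorem 3.4, and it maximizes each $Z_\pi(A,T_m)$ by Lemma 3.5. The coefficients $f(m)-f(n-m)$ are non-negative by (2). This proves (b).

Clearly (b) implies (c). Finally, each matrix $-T_m$ is down-benevolent, so (c) implies (a) by Lemma 3.5. ∎

**An illustrative example.** Let $n=7$, let $(f(1),\dots,f(6))=(6,0,2,1,0,5)$, and let
$$A=\begin{pmatrix}0&2&1&2&2&2&2\\2&0&1&2&2&2&2\\1&1&0&1&1&1&1\\2&2&1&0&1&1&1\\2&2&1&1&0&1&1\\2&2&1&1&1&0&1\\2&2&1&1&1&1&0\end{pmatrix}.$$
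Here $(\mu_1,\mu_2,\mu_3)=(6,2,2)$, so $B$ is mean-benevolent but not down-benevolent. The matrix $A+K^{[1,3]}$ is a sum matrix, so $A$ is Kalmanson, and $A$ satisfies (1). No reordering makes $A$ a Robinson matrix, since two of the indices $1,2,4$ must lie on the same side of $3$.

The matrix $A$ also lies outside the larger combined class of [5, Sections 3.2 and 3.3]. Up to a constant, a member of that class is a conic combination of matrices $-(pq^{\mathsf T}+qp^{\mathsf T})$. Here $p=\mathbf 1_P$ and $q=\mathbf 1_Q$, where $P\subseteq Q$ are intervals whose centres differ by at most $1/2$. (Definition 3.6 of [5] also allows an arbitrary sum matrix to be added. This has to be excluded: by Theorem 3.6, the identity is not always optimal for a sum matrix that violates (1).)

To separate $A$ from this class, put
$$\ell(C)=c_{12}+c_{14}+c_{34}-c_{13}-c_{17}-c_{37}.$$
Then $\ell(A)=1$ and $\ell$ vanishes on constants, so it suffices to show $\ell(C)\ge0$ for $C=pq^{\mathsf T}+qp^{\mathsf T}$. If $P$ contains $1$ or $7$, then $C=K^P+K^Q$ off the diagonal, and $\ell(K^I)\ge0$ for every interval $I$ containing $1$ or $7$. Otherwise
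$$\ell(C)=q_1(p_2+p_4-p_3)+p_3(q_4-q_7)+q_3p_4.$$
Only the first term can be negative. In that case $P=\{3\}$ and $Q=[1,j]$ with $4\le j\le6$, so the second term cancels it.

### 3.3 Further cases and combined QAPs

If the Robinson property is retained, condition (2) can be exchanged for the monotonicity of the remaining means.

**Corollary 3.7.** *Let $A$ be Kalmanson and Robinson, and let $B$ be a leading principal submatrix of a mean-benevolent matrix of any order. Then the identity solves $QAP(A,B)$. In particular, this holds for every Toeplitz matrix with $\mu_1\ge\dots\ge\mu_{n-1}$.*

*Proof.* Mean-benevolent matrices are interval-dense by Theorem 3.6 and Lemma 3.2. Leading principal submatrices inherit this property, so Lemma 3.2 applies to $B$. For the last claim, extend $B$ to a circulant of order $2n-1$. ∎

A *cut matrix in CDW normal form* is given by a partition of $[1,n]$ into consecutive intervals of non-decreasing sizes. It has entry $0$ within the intervals and entry $1$ between them. A *monotone anti-Monge matrix* is non-negative, has non-decreasing rows and columns, and satisfies $b_{ij}+b_{rs}\ge b_{is}+b_{rj}$ for $i<r$ and $j<s$. By [3], the identity solves the QAP for any pair consisting of one matrix of each kind. Cut matrices are Kalmanson and Robinson. By linearity we therefore obtain an extension of the principal combined case of [5].

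**Corollary 3.8.** *Let $A$ be a conic combination of cut matrices in CDW normal form. Let $B$ be the sum of a monotone anti-Monge matrix and a matrix as in Corollary 3.7. Then the identity solves $QAP(A,B)$.*

## 4 Limits of the special case

### 4.1 The conditions on the Toeplitz matrix

Theorem 3.6 shows that (1) cannot be weakened. Neither can the Toeplitz structure or condition (2).

**Proposition 4.1.** *Suppose that the identity solves $QAP(A,B)$ for every Kalmanson matrix $A$ with a benevolent border. Then $B$ is a Toeplitz matrix satisfying (2).*

*Proof.* By Lemma 3.2, the value of $E_B$ on an interval depends only on its size. For $i<j$ we have
$$b_{ij}=E_B([i,j])-E_B([i+1,j])-E_B([i,j-1])+E_B([i+1,j-1]),$$
so $B$ is Toeplitz.

For $m<n/2$, take the sum matrix with $\gamma_i=0$ on $[m+1,n-m]$ and $\gamma_i=1$ elsewhere. It is Kalmanson and satisfies (1). By (5), transposing $m$ and $m+1$ changes the objective value by $2(f(m)-f(n-m))$, which must be non-negative. ∎

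Condition (3) is necessary for the following two families. The criterion $\sum_d d f(d)\ge0$ that appears for the first one is analogous to the threshold known for Ising chains with competing interactions [11].

**Proposition 4.2.** *Let $B$ be a circulant of one of the following types.*

(i) *For some $p$ we have $f(1)\ge\dots\ge f(p)\ge0$ and $f(d)\le0$ for $p<d\le h$. Moreover $f(d)=0$ for $n/4<d\le h$.*

(ii) *We have $f=1$ on $[1,t-1]$, $f(t)=-y\le0$, and $f=0$ on $[t+1,h]$, where $2\le t<h$ and $n/\gcd(n,t)$ is even.*

*Then $B$ is interval-dense if and only if it satisfies (3).*

*Proof.* By Lemma 3.3 we only have to prove necessity.

(i) Let $r=\lfloor n/4\rfloor$ and $S=[1,r]\cup[2r+1,3r]$. Then $e(d)=d$ for $d\le r$, so (7) gives $\sum_{d\le h}df(d)\ge0$. By the sign pattern of $f$, all $\mu_t$ with $t\le h$ are non-negative. This yields (3) for $t\ge p$, and monotonicity yields it for $t<p$.

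(ii) Here (3) means $y\le(t-1)/2$. The cycles of the map $x\mapsto x+t$ have even length, so there is a set $S$ with $S+t=\mathbb Z_n\setminus S$. For this set, $c(s)+c(t-s)=c(t)=h$ whenever $1\le s<t$. Hence (7) equals $\bigl((t-1)/2-y\bigr)(h-t)$, which must be non-negative. ∎

It follows that the weights $1,2,3,\dots$ are best possible whenever $n$ is a power of two. Indeed, suppose that Theorem 3.4 holds for the means $\mu'_t$ formed with other positive weights $\omega_s$. These admit the matrix in (ii) with $y=(\omega_1+\dots+\omega_{t-1})/\omega_t$. Hence $\omega_t/(\omega_1+\dots+\omega_t)\ge2/(t+1)$ for $2\le t<h$. For any $f$ with $\mu'_1\ge\dots\ge\mu'_h$, induction on $t<h$ now gives
$$f(t+1)\le\mu'_t\le\tfrac{t-1}{t+1}\mu'_{t-1}+\tfrac2{t+1}f(t)\le\mu_t,$$
starting from $f(2)\le\mu_1'=\mu_1$. So the other weights cover no additional matrix.

### 4.2 Arbitrary Kalmanson matrices

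Without (1), one might still hope to compute an optimal permutation efficiently. This is impossible unless P = NP.

**Theorem 4.3.** *$QAP(A,B)$ is NP-hard for Kalmanson matrices $A$ and the down-benevolent matrix $b_{ij}=-|i-j|$.*

*Proof.* We reduce from unweighted Max-Cut [10]. Given a graph on $[1,p]$, put $n=2p$. Let $\Gamma$ be the sum matrix with $\gamma_{2v-1}=\gamma_{2v}=-v$, and let
$$A=n^5\,\Gamma-\sum_{\text{edges }\{u,v\},\ u<v}\frac{K^{[2u,\,2v-1]}}{2(n+1-2v)}.$$
This is a Kalmanson matrix by Lemma 2.4.

The row sums of $B$ satisfy $\rho_1<\dots<\rho_p$ and $\rho_i=\rho_{n+1-i}$. By (5), the integer $Z_\pi(\Gamma,B)$ is minimal exactly when $\{\pi(v),\pi(n+1-v)\}=\{2v-1,2v\}$ for all $v\le p$. The edge terms together contribute a non-negative value less than $n^5$. So every optimal permutation has this form. Such permutations correspond to the bipartitions of the graph, according to which half of $[1,n]$ contains the position $\pi^{-1}(2v)$.

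Consider an edge $\{u,v\}$ with $u<v$. The indices in $[2u+1,2v-2]$ occupy a fixed set of positions, and this set is invariant under $i\mapsto n+1-i$. The contribution of the edge therefore varies only through the distance between the positions of $2u$ and $2v-1$. This distance is $v-u$ if the edge is cut, and $n+1-u-v$ otherwise. The difference is $n+1-2v$. Thus $Z_\pi(A,B)$ equals a constant plus the number of uncut edges. ∎

### 4.3 Recognizing all admissible Toeplitz matrices

Conditions (2) and (3) can be tested with $O(n)$ arithmetic operations on $f$. We now show that no condition testable in polynomial time captures *all* admissible $B$, unless P = NP. We use the theorem of Codenotti, Gerace and Vigna [7] that the maximum clique problem is NP-hard for graphs with a circulant adjacency matrix.

Consider such a graph on $\mathbb Z_N$, with symmetric set of differences $D_0\subseteq[1,N-1]$, and let $3\le q\le N$. Put
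$$\sigma=36N^2,\qquad R=6\sigma,\qquad\varepsilon=R^{-2},\qquad D=\{3Rd:d\in D_0\}.$$
Define $g$ on the positive integers by $g=1$ on $[1,q-2]\cup D$, $g=1-\varepsilon$ on $[q-1,R]$, and $g=0$ elsewhere. For a finite set $S\subset\mathbb Z$, let $E(S)$ be the sum of $g(y-x)$ over all $x<y$ in $S$. Put $G(k)=E([1,k])$ and $\Delta(S)=G(|S|)-E(S)$.

**Lemma 4.4.** *Some finite set $S\subset\mathbb Z$ has $\Delta(S)<0$ if and only if the graph has a clique of size $q$.*

*Proof.* Given such a clique, represent it in $[0,N-1]$ and multiply it by $3R$. The resulting set has $E(S)=\binom q2=G(q)+\varepsilon$.

Now assume that there is no such clique. For $S=\{x_1<\dots<x_k\}$, let $r(d)$ be the number of pairs at distance $d$, and put $u(d)=r(d)-\max\{k-d,0\}$. Since $r(d)\le k$, we have $u(d)\le d$. Call a pair of indices $i<j$ *$t$-stretched* if $j-i\le t<x_j-x_i$, and let $\Lambda_t$ be the number of such pairs. Since always $x_j-x_i\ge j-i$, we have $\Lambda_t=-\sum_{d\le t}u(d)$. Therefore
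$$\Delta(S)=\varepsilon\Lambda_{q-2}+(1-\varepsilon)\Lambda_R-\sum_{d\in D}u(d).\tag{9}$$
So $\Delta$ is bounded below and takes values in $\varepsilon\mathbb Z$. Let $S$ minimize $\Delta$ over all finite sets, and suppose that $\Delta(S)<0$. Translate $S$ so that $x_1=0$, and write $L=x_k$.

*Case 1: $k\le R+1$.* Then $E(S)>G(k)\ge(1-\varepsilon)\binom k2>\binom k2-1$, so all distances in $S$ lie in $[1,R]\cup D$.

If both kinds of distance occur, some point has a partner of each kind. The distance between these two partners exceeds $R$ and is not divisible by $3R$, which is impossible. If all distances are at most $R$, then (9) gives $\Delta(S)\ge0$. If all lie in $D$, then $S/(3R)$ is a clique, so $k<q$ and $G(k)=\binom k2=E(S)$. Each possibility contradicts $\Delta(S)<0$.

*Case 2: $k\ge R+2$.* Call the elements of $[0,L]\setminus S$ *holes*. We first show that every hole is within distance $R$ of $0$ or of $L$.

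Let $\nu(y)$ count the points of $S\setminus\{y\}$ within distance $R$ of $y$. Deleting a point $x\in S$ or adding a point $y\notin S$ does not decrease $\Delta$. Hence
$$\nu(x)+2N\ge G(k)-G(k-1)\ge R-1,\qquad \nu(y)-1\le G(k+1)-G(k)\le R+N.$$
In particular,
$$\nu(x)\ge5\sigma\ \text{ for }x\in S,\qquad \nu(y)\le7\sigma\ \text{ for }y\notin S.\tag{10}$$

By (9), we have $\Lambda_R<2\sum_{d\in D}d\le6N^2R=\sigma^2$. It follows that
$$x_{i+4\sigma}-x_i\le R\qquad\text{for }\sigma<i\le k-5\sigma.\tag{11}$$
Indeed, otherwise all $(\sigma+1)^2$ pairs $(i-a,\ i+4\sigma+b)$ with $0\le a,b\le\sigma$ would be $R$-stretched.

Suppose that a hole $y$ satisfies $R<y<L-R$, and let $x_l<y<x_{l+1}$. Applying (10) at $0$ and at $L$ gives $l>5\sigma$ and $k-l>5\sigma$. We may thus use (11) with $i=l$ and with $i=l+1-4\sigma$. This gives $\nu(y)\ge8\sigma$, contrary to (10).

The number of holes is therefore $z=L+1-k\le2R$. The number of $R$-stretched pairs $(1,j)$ equals the number of holes in $[1,R]$. Likewise, the number of $R$-stretched pairs $(i,k)$ equals the number of holes in $[L-R,L-1]$. The pair $(1,k)$ is not $R$-stretched. So at least $z$ of the $R$-stretched pairs involve the index $1$ or $k$.

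If $d<L-2R$, then $S$ meets every residue class modulo $d$, so $r(d)\le k-d$ and $u(d)\le0$. If $d>L$, then $r(d)=0$. Hence at most one $d_0\in D$ has $u(d_0)>0$. By (9) such a $d_0$ exists, and
$$\varepsilon\Lambda_{q-2}+(1-\varepsilon)\Lambda_R<u(d_0)\le(L+1-d_0)-(k-d_0)=z.\tag{12}$$
Since $\Lambda_R\ge z$ and $\varepsilon(z+1)<1$, this forces $u(d_0)=\Lambda_R=z$ and $\Lambda_{q-2}<z$. In particular a hole exists. Any pair $(i,i+q-2)$ spanning it is $(q-2)$-stretched, so $\Lambda_{q-2}\ge1$ and $z\ge2$.

Equality on the right of (12) means that $k\ge d_0\ge3R$ and $r(d_0)=L+1-d_0\ge z\ge2$. Thus $S$ contains all pairs at distance $d_0$ in $[0,L]$, which gives $x_2=1$ and $x_{k-1}=L-1$. A hole in $[1,R]$ now makes $(2,R+2)$ an $R$-stretched pair, and a hole in $[L-R,L-1]$ does the same for $(k-R-1,k-1)$. Neither pair involves $1$ or $k$. Hence $\Lambda_R>z$, a contradiction. ∎

**Theorem 4.5.** *Given a rational circulant $B$, it is coNP-complete to decide whether the identity solves $QAP(A,B)$ for all Kalmanson matrices $A$. The same holds if $A$ is also required to have a benevolent border, or to be a Robinson matrix.*

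*Proof.* By Lemma 3.2, all three questions ask whether $B$ is interval-dense. A violating set certifies a negative answer, so the problem is in coNP.

For hardness, take $g$ as above and put $H=3RN$, so that $g$ vanishes beyond $H$. Let $B$ be the circulant of order $n=2H^3$ generated by $f(d)=g(d)+g(n-d)$. Its size is polynomial in $N$, and $E_B(S)=E(S)$ for all $S\subseteq[1,n-H]$. If the graph has a clique of size $q$, a translate of the set constructed in Lemma 4.4 shows that $B$ is not interval-dense.

Conversely, let $E_B(S)>E_B([1,k])$ with $k=|S|$. As in Lemma 3.3 we may assume $k\le n/2$. Since $g\ge0$ and $g(1)=1$, equation (6) gives
$$c(1)\le\sum_{d\le H}g(d)c(d)<\sum_{d\le H}g(d)\min\{d,k\}\le H^2.$$
So the complement of $S$ consists of fewer than $H^2$ circular arcs. It has at least $H^3$ elements, so one of these arcs has at least $H$ elements. After a rotation we have $S\subseteq[1,n-H]$, and then $\Delta(S)<0$. By Lemma 4.4, the graph has a clique of size $q$. ∎

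## 5 Conclusions

The identity solves the QAP for a Kalmanson matrix with a benevolent border and a mean-benevolent Toeplitz matrix. This contains the down-benevolent QAP of [5] and enlarges both of its matrix classes. Among Kalmanson matrices the border condition is exact, and without it the problem is NP-hard. On the other side, the Toeplitz structure and condition (2) are necessary. Condition (3) is exact for the families of Proposition 4.2, while recognizing all admissible matrices is coNP-complete.

One question remains open here. Can one decide in polynomial time whether a given pair of matrices satisfies the hypotheses of Theorem 3.6 after suitable renumberings of their rows and columns?
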